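\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{Cap}

\title{Capacity, covering times and fast coverage\\ for coupon collectors of small VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collector receives independent copies of a random subset $X$ of an $n$-set $V$ at the times of a Poisson process, and $T$ is the time at which their union becomes $V$. Falgas-Ravry, Larsson and Markstr\"om asked for estimates of $T$ in terms of the pairwise intensities $q_{xy}=\Pr(x,y\in X)$, and for the ways in which a collector can beat the first moment bound. We answer both questions when the Vapnik--Chervonenkis dimension $d$ of the system of coupons is small.

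Without any symmetry assumption, we show that $\Pr(T>t)$, its weighted second moment bound, and a first moment bound over clusters of points all agree, up to a factor $1+O(\eps)$ in time and $\eps^{-O(d)}$ in probability. The pairwise intensities therefore give $\E T$ within a factor $O(d)$. For bounded $d$ they also decide whether $T$ is sharply concentrated. If $X$ is transitive, $|X|\le k$ and $d=o(\log(n/k))$, then $T$ is with high probability asymptotic to the root of $\sum_{x,y}e^{tq_{xy}}=2n^2$, and the collector is fast exactly when it is, approximately, collecting a smaller set. This range of $d$ is best possible: for every $\delta>0$ there are two transitive $k$-uniform collectors with $d\le\delta\log(n/k)$ that have identical pairwise intensities and asymptotically different covering times.
\end{abstract}

\section{Introduction}

This paper is about locating the covering time $T$ of a coupon collector whose coupons are random sets with an arbitrary distribution. Counting uncovered points gives a first moment upper bound on $T$ and a second moment lower bound. Falgas-Ravry, Larsson and Markstr\"om~\cite{FLM} gave general conditions under which the two bounds meet. They also exhibited \emph{fast} collectors, which finish a constant factor earlier than the first moment predicts, and described two mechanisms for this. A collector may win a lottery, receiving all of $V$ at once. Or it may in effect be collecting a smaller set, because its coupons are made of large blocks.

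They left the fast case open. They asked whether other mechanisms exist, whether fastness can be seen in the pairwise intensities, and how to bound $\E T$ for a fast collector~\cite[Section 4]{FLM}. Their closing problem asks, for transitive uniform collectors, for an estimate of the covering time from the pairwise intensities and for conditions giving sharp concentration.

We show that the answers are governed by one combinatorial parameter, the VC dimension $d$. Our main result, Theorem~\ref{thm:cap}, is a converse to the second moment method. It holds for every collector, and for any fixed relative error in time it loses only a factor $e^{O(d)}$ in probability. Theorem~\ref{thm:cluster} explains why: up to a loss of the same kind, the second moment bound is matched by a first moment bound over clusters of points. For transitive collectors with coupons of size at most $k$ and $d=o(\log(n/k))$, this gives the covering time to first order and characterizes fast coverage. Once $d$ has order $\log(n/k)$, no first-order formula in the pairwise intensities exists (Theorem~\ref{thm:sharp}). Random SAT with fixed clause length lies outside the range in which our estimates are sharp.

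Section~\ref{sec:prelim} collects elementary bounds. The results on location and concentration are stated in Section~\ref{sec:results} and proved in Sections~\ref{sec:pcap}--\ref{sec:ptrans}. Section~\ref{sec:fast} treats fast coverage and shows that our hypotheses are needed. Section~\ref{sec:app} gives applications.

\subsection{Definitions}

Let $V$ be an $n$-set and $X$ a random subset of $V$. Its possible values are the \emph{coupons}. We write $\Omega$ for the family of coupons, $h$ for the law of $X$, and $N_x=\{S\in\Omega:x\in S\}$. The \emph{intensities} are
\[
q_x=h(N_x),\qquad q_{xy}=h(N_x\cap N_y),
\]
so $q_{xx}=q_x$. We assume $q_x>0$ for all $x$. We call $X$ \emph{balanced} if all $q_x$ have the same value $q$, \emph{transitive} if a transitive group of permutations of $V$ preserves $h$, and \emph{$k$-uniform} if all coupons have size $k$.

As in~\cite{FLM}, we let independent copies of $X$ arrive at the times of a Poisson process of rate $1$. The \emph{covering time} $T$ is the first time at which their union is $V$. The number of coupons drawn has the same mean as $T$, and it is sharply concentrated around a sequence tending to infinity if and only if $T$ is. Here $T$ is \emph{sharply concentrated} around $t=t(n)$ if $T/t\to1$ in probability. A balanced collector with $q=o(1)$ is \emph{fast} if, for some fixed $\gamma>0$, we have $T\le(1-\gamma)q^{-1}\log n$ with high probability (whp).

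A list of coupons cuts $V$ into \emph{regions}, the non-empty cells of its Venn diagram. The \emph{dimension} of $X$ is the largest $j$ such that some $j$ coupons cut $V$ into $2^j$ regions. This is the VC dimension of the set system $\{N_x:x\in V\}$. Throughout, the integer $d\ge1$ is an upper bound on the dimension.

We also use a version of small dimension that ignores atypical coupons. A sequence of transitive collectors is \emph{locally simple} if $\lceil\log n\rceil$ independent copies of $X$, each conditioned to contain the same point $x$, cut $V$ into $n^{o(1)}$ regions in expectation.

Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

\subsection{Some examples}

\begin{example}\label{ex:small}
If all coupons have size at most $k$, the dimension is at most $1+\log_2k$, since a coupon contains half the cells of a complete Venn diagram in which it takes part.
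\end{example}

\begin{example}
Let $V$ be a finite subset of $\mathbb R^D$, and let the coupons be cut out by balls, boxes, ellipsoids, or other sets defined by boundedly many polynomial inequalities of bounded degree. For fixed $D$ the dimension is bounded, whatever the sizes, shapes and probabilities of the coupons; see~\cite[Chapter 10]{Mat}.
\end{example}

\begin{example}
Let $X$ be a uniformly random $k$-set, where $k\le n^{1-\eta}$ and $\eta>0$ is fixed. The dimension can have order $\log n$, but $X$ is locally simple. Indeed, among $L=\lceil\log n\rceil$ coupons through $x$, the expected number of other points lying in at least $j=\lceil2/\eta\rceil$ of them is at most $L^j/n$. The points lying in fewer than $j$ of them form at most $(L+1)^j$ regions.
\end{example}

\subsection{Previous work}

Erd\H{o}s and R\'enyi~\cite{ER} found the limit law of the classical collector, and Janson~\cite{Jan} did the same for coverings by small convex sets. For general $X$, Aldous~\cite{Ald91} characterized concentration through the last set to be covered; see also~\cite{Ald21}. His criterion does not locate $T$. The general first-order results of~\cite{FLM} concern collectors for which the first moment bound on points is correct. We refer to that paper for the wider literature.

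Converses to the second moment method are known in particular geometries. When any two coupons are nested or disjoint, Lyons's theorem on tree percolation~\cite{Lyo} shows that the weighted second moment bound is correct within a factor $2$. For Dvoretzky's covering problem, criteria of this type are due to Shepp~\cite{She} and Kahane~\cite{Kah} on the circle. They were recently extended to general measures in dimension one by Anttila and Myllyoja~\cite{AM}, and to balls in tori by Zhou~\cite{Zho}. As in~\cite{Lyo,BPP}, our test measure is a hitting distribution, but we have no order or Markov property with which to bound its energy.

In the theory of $\eps$-nets, VC dimension gives worst-case upper bounds on $T$~\cite{KPW}, and there are refinements that depend on the distribution~\cite{KZ}. Our aim is a bound that is tight for each individual collector.

The closest work in method concerns the Kahn--Kalai problem in bounded VC dimension. Improving a result of Balogh, Bernshteyn, Delcourt, Ferber and Pham~\cite{BBDFP}, Shangguan~\cite{Sha} showed that the threshold and the expectation threshold differ by a factor $O(\log(d+1))$. For equally likely coupons, this determines $e^{-t/|\Omega|}$ at the median covering time up to that factor. So it gives first-order information only when almost every coupon has been seen before $V$ is covered. Our Lemma~\ref{lem:levels} and Proposition~\ref{prop:overlap} are counterparts of his Claim~2.2 (which builds on work of Ge, Wang, Xu and Zhao) and his Corollary~2.5. Those results concern measures with spread at least $8$, and the latter loses a factor $(Cd)^d$. We must allow arbitrarily rare coupons of unequal probabilities, and need a loss only exponential in $d$.

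\section{Preliminaries: capacity and elementary bounds}\label{sec:prelim}

\subsection{The second moment bound}

Define the minimal energy $I(t)$ and the \emph{capacity} $\capa(t)$ by
\[
I(t)=\frac1{\capa(t)}=\min_\pi\sum_{x,y\in V}\pi(x)\pi(y)e^{tq_{xy}},
\]
where $\pi$ ranges over probability measures on $V$. The capacity depends only on the pairwise intensities, and decreases continuously and strictly from $1$ to $0$. Let $t_*$ be the solution of $\capa(t_*)=\frac12$.

\begin{proposition}\label{prop:second}
For every collector, $\Pr(T>t)\ge\capa(t)$. If $X$ is transitive, then $I(t)=n^{-2}\sum_{x,y}e^{tq_{xy}}$.
\end{proposition}

\begin{proof}
Let $Z$ be the sum of $\pi(x)e^{tq_x}$ over the points uncovered at time $t$. Then $\E Z=1$ and $\E Z^2=\sum\pi(x)\pi(y)e^{tq_{xy}}$, and Cauchy--Schwarz gives $\Pr(Z>0)\ge1/\E Z^2$. As $\E Z^2$ is convex in $\pi$, averaging a minimizer over a transitive group shows that the uniform measure is optimal.
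\end{proof}

In particular, $\capa(t)$ is found by solving a convex quadratic program. To compare nearby times we use the following inequality, valid for a random variable $Y\ge0$, $u\ge0$ and $0<\eps<1$. It follows by separating the cases $Y\le u$ and $Y>u$:
\begin{equation}\label{eq:split}
\E e^{(1-\eps)Y}\le1+e^u\,\E Y+e^{-\eps u}\,\E e^Y.
\end{equation}

\subsection{Set systems of bounded dimension}

Consider a finite set system of VC dimension at most $d$, a probability measure on its ground set, and $0<\gamma\le1$. We use four standard facts. The second is due to Haussler~\cite{Hau}; for the others see~\cite{Mat,MV,VC}.
\begin{enumerate}
\item[(V1)] The system has at most $\sum_{i\le d}\binom ji\le(j+1)^d$ traces on any $j$ elements.
\item[(V2)] A subfamily whose pairwise symmetric differences have measure greater than $\gamma$ has at most $e(d+1)(2e/\gamma)^d$ members.
\item[(V3)] There is a multiset of at most $(Cd/\gamma)^3$ elements in which the relative frequency of every set of the system is within $\gamma$ of its measure.
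\item[(V4)] There is a set of at most $Cd\gamma^{-1}\log(2/\gamma)$ elements meeting every set of the system that has measure at least $\gamma$.
\end{enumerate}

The coupons received by time $t$ form a Poisson process on $\Omega$ with intensity measure $\Lambda=th$. For $H\subseteq\Omega$, let $R_H(s)$ be the expected number of regions cut out by the coupons from $H$ received by time $s$. Put
\[
\psi(m)=5d+2d\log(1+m/d).
\]
The next lemma is the double sampling argument of~\cite{VC}, with a long second sample as in~\cite{KPW}. What matters for us is that the coefficient of $u$ in~\eqref{eq:net} is exactly $1$.

\begin{lemma}\label{lem:net}
Let $A(H,u)$ be the event that some point $y$ with $\Lambda(N_y\cap H)\ge u$ is uncovered at time $t$. For all real $u,r\ge1$,
\begin{equation}\label{eq:ghost}
\Pr(A(H,u))\le2R_H\bigl((r+1)t\bigr)\exp\bigl(-u+u/r+\sqrt{2u/r}\bigr).
\end{equation}
Consequently, for all $u\ge0$,
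\begin{equation}\label{eq:net}
\Pr(A(H,u))\le e^{\psi(\Lambda(H))-u}.
\end{equation}
\end{lemma}

\begin{proof}
If $A(H,u)$ occurs, choose such a point $y$. The number of coupons from $N_y\cap H$ arriving in $(t,(r+1)t]$ is Poisson with mean at least $ru$. By Chebyshev's inequality it is at least $z=ru-\sqrt{2ru}$ with probability at least $\frac12$.

Now condition instead on the multiset of coupons from $H$ received by time $(r+1)t$. Each of them arrived by time $t$ with probability $1/(r+1)$, independently. So for a region lying in at least $z$ of them, the probability that all of these arrived after time $t$ is at most $e^{-z/(r+1)}$. A union bound over regions gives
\[
\tfrac12\Pr(A(H,u))\le R_H\bigl((r+1)t\bigr)e^{-z/(r+1)},
\]
which implies~\eqref{eq:ghost}.

For~\eqref{eq:net}, put $m=\Lambda(H)$. The claim is trivial unless $d\le u\le m$. By (V1),
\[
R_H(s)\le\sum_{i\le d}\frac{(sh(H))^i}{i!}\le e^d\Bigl(1+\frac{sh(H)}d\Bigr)^d.
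\]
Take $r=u/d$. Then $1+(r+1)m/d\le(1+m/d)^2$ and $2e^{2d+\sqrt{2d}}\le e^{5d}$, so~\eqref{eq:ghost} gives~\eqref{eq:net}.
\end{proof}

\section{General results on the covering time}

\subsection{Results}\label{sec:results}

Our main theorem reverses Proposition~\ref{prop:second}. It assumes nothing about the size of $V$, the sizes of the coupons, or their probabilities.

\begin{theorem}\label{thm:cap}
If $X$ has dimension at most $d$, then for all $t>0$ and $0<\eps\le\frac14$,
\[
\capa(t)\le\Pr(T>t)\le\eps^{-Cd}\capa\bigl((1-\eps)t\bigr).
\]
\end{theorem}

The factor $\eps^{-Cd}$ is optimal apart from the value of $C$; see Example~\ref{ex:near}. The next result shows that, for every family of coupons, the dimension measures the worst-case error of $t_*$.

\begin{cor}\label{cor:mean}
If $X$ has dimension at most $d$, then $t_*/2\le\E T\le Cd\,t_*$. Conversely, on any family of coupons of dimension exactly $d\ge1$ there is a distribution for which the problem of covering a suitable subset of $V$ has $\E T\ge d\,t_*/6$.
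\end{cor}

In bounded dimension we obtain a necessary and sufficient condition for concentration, which also locates the covering time.

\begin{theorem}\label{thm:conc}
For a sequence of collectors of bounded dimension, $T$ is sharply concentrated if and only if, for every fixed $0<\eps<1$,
\[
\capa\bigl((1-\eps)t_*\bigr)\to1\qquad\text{and}\qquad\capa\bigl((1+\eps)t_*\bigr)\to0.
\]
In that case $T=(1+o(1))t_*$ whp.
\end{theorem}

For transitive collectors with coupons of size $o(n)$ this condition is automatic, and the dimension may grow.

\begin{theorem}\label{thm:trans}
Let $X$ be transitive with coupons of size at most $k$, and put $\ell=\log(n/k)$. Suppose that either
\begin{enumerate}
\item[(a)] $d=o(\ell)$, or
\item[(b)] $k\le n^{1-\eta}$ for a fixed $\eta>0$, and $X$ is locally simple.
\end{enumerate}
Then $T=(1+o(1))t_*$ whp, where $t_*$ is the root of
\[
\sum_{x,y\in V}e^{tq_{xy}}=2n^2.
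\]
In case (a) the relative error is $O\bigl(\frac d\ell\log\frac\ell d\bigr)$.
\end{theorem}

Below the square root of $n$, balance can replace transitivity.

\begin{theorem}\label{thm:bal}
Let $X$ be balanced with coupons of size at most $k\le n^{1/2-\eta}$, for a fixed $\eta>0$. If $d=o(\log n)$, then $T=(1+o(1))t_*$ whp.
\end{theorem}

\subsection{Proofs: the capacity inequality}\label{sec:pcap}

Let $\Lambda$ be a finite measure on $\Omega$ and let $b\ge0$. Call a probability measure $\pi$ on $V$ \emph{$b$-diffuse} (for $\Lambda$) if
\begin{equation}\label{eq:diffuse}
\pi\{y:\Lambda(N_y\cap H)\ge u\}\le e^{b+\psi(\Lambda(H))-u}\qquad\text{for all $H\subseteq\Omega$ and $u\ge0$.}
\end{equation}
There are two sources of such measures. First, choose an uncovered point at time $t$ by any rule. By~\eqref{eq:net}, its law conditional on $T>t$ is $b$-diffuse for $th$, with $e^b=1/\Pr(T>t)$. Second, if $\pi$ is $b$-diffuse, then $\pi(\,\cdot\mid B)$ is $(b-\log\pi(B))$-diffuse.

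We shall show that diffuse measures have small energy. Taking $H=N_x$ in~\eqref{eq:diffuse} is not enough, because $\Lambda(N_x)$ may be arbitrarily large. We first control the coupons of large $\pi$-measure.

\begin{lemma}\label{lem:levels}
Let $\pi$ be $b$-diffuse. For real $j\ge0$ put $H_j=\{S\in\Omega:\pi(S)\ge e^{-j}\}$ and $w_j=2b+16d+4dj$. Then for $v\ge0$ and $0<\theta\le1$,
\begin{align}
\pi\{y:\Lambda(N_y\cap H_j)\ge v\}&\le e^{w_j-v},\label{eq:heavy}\\
\int_{\Omega\setminus H_j}\pi(S)^{1+\theta}\,d\Lambda(S)&\le(w_j+4d/\theta)e^{-\theta j},\label{eq:light}\\
\int_\Omega\pi(S)^{1+\theta}\,d\Lambda(S)&\le2b+16d+4d/\theta.\label{eq:all}
\end{align}
\end{lemma}

\begin{proof}
Put $w=b+\psi(\Lambda(H_j))+1$. Integrating~\eqref{eq:diffuse} gives
\[
e^{-j}\Lambda(H_j)\le\int_{H_j}\pi(S)\,d\Lambda(S)=\sum_y\pi(y)\Lambda(N_y\cap H_j)\le w.
\]
Substitute $\Lambda(H_j)\le e^jw$ into the definition of $w$, and use $2\log(1+z)\le2+z/2$:
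\[
w\le b+1+5d+2dj+2d\log(1+w/d)\le b+8d+2dj+w/2.
\]
Thus $w\le w_j$. This proves~\eqref{eq:heavy}, and shows that $\int_{H_j}\pi(S)\,d\Lambda\le w_j$.

Next, $\pi(S)^\theta=\int_0^\infty\theta e^{-\theta s}\mathbf 1[S\in H_s]\,ds$. Hence the left side of~\eqref{eq:light} is at most $\int_j^\infty\theta e^{-\theta s}w_s\,ds$, and that of~\eqref{eq:all} is at most $\int_0^\infty\theta e^{-\theta s}w_s\,ds$. These integrals are the stated bounds.
\end{proof}

The following proposition is the heart of the paper. Its proof passes to a subgraph maximizing a density with exponent slightly above $1$, a device from extremal graph theory (see e.g.~\cite{Tom}). In that subgraph, the coupons shared by the ends of a typical edge must have large measure.

\begin{proposition}\label{prop:overlap}
Let $x,y$ be independent samples from a $b$-diffuse measure $\pi$, and let $Y=\Lambda(N_x\cap N_y)$. Then for all $u\ge0$,
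\begin{equation}\label{eq:tail}
\Pr(Y\ge u)\le C^d(1+u/d)^{4d}e^{b-u}.
\end{equation}
Consequently $\E e^{(1-\eps)Y}\le\eps^{-Cd}e^b$ for $0<\eps\le\frac14$.
\end{proposition}

\begin{proof}
Put $\beta=\Pr(Y\ge u)$ and $z=u/d$. We may assume that $z$ exceeds a large absolute constant, since otherwise~\eqref{eq:tail} is trivial for a suitable $C$. We may also assume $\beta\ge e^{b-u}$. In particular $b\le u$ and $\beta\ge e^{-u}$.

Call an ordered pair $(x,y)$ an \emph{edge} if $\Lambda(N_x\cap N_y)\ge u$. For $B\subseteq V$, let $g(B)$ be the $\pi\otimes\pi$-measure of the edges in $B\times B$. Put $\theta=1/z$, and choose $B$ with $\pi(B)>0$ to maximize $g(B)/\pi(B)^{1+\theta}$. Comparison with $V$ gives
\[
\pi(B)^2\ge g(B)\ge\beta\,\pi(B)^{1+\theta}.
\]
As $\theta\le\frac12$, it follows that $\pi(B)\ge\beta^2\ge e^{-2u}$, and hence that
\begin{equation}\label{eq:dense}
g(B)\ge e^{-2d}\beta\,\pi(B)\qquad\text{and}\qquad g(B)\ge e^{-u}\pi(B)^2.
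\end{equation}

The measure $\nu=\pi(\,\cdot\mid B)$ is $3u$-diffuse. Apply Lemma~\ref{lem:levels} to $\nu$ with $j=2z\log z$, and write $H=H_j$. For large $z$,
\[
w_j+4d/\theta=10u+16d+8u\log z\le9u\log z,\qquad e^{-\theta j}=z^{-2}.
\]
Now let $(x,y)$ have law $\pi\otimes\pi$ conditioned to be an edge in $B\times B$. By the maximality of $B$, every coupon $S$ satisfies
\[
\Pr(x,y\in S)=\frac{g(B\cap S)}{g(B)}\le\nu(S)^{1+\theta}.
\]
So~\eqref{eq:light} gives
\[
\E\,\Lambda\bigl((N_x\cap N_y)\setminus H\bigr)\le\frac{9u\log z}{z^2}\le\frac d4.
\]
By Markov's inequality, $\Lambda(N_x\cap N_y\cap H)\ge u-d$ with probability at least $\frac34$. By the second part of~\eqref{eq:dense}, the law of $x$ is at most $e^u\nu$. So~\eqref{eq:heavy} gives
\[
\Pr\bigl(\Lambda(N_x\cap H)\ge zu\bigr)\le e^{u+9u\log z-zu}\le\tfrac14.
\]

Therefore the pairs $(x,y)\in B\times B$ with
\[
\Lambda(N_x\cap H)<zu\qquad\text{and}\qquad\Lambda\bigl(N_y\cap(N_x\cap H)\bigr)\ge u-d
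\]
have $\pi\otimes\pi$-measure at least $g(B)/2$. For each fixed $x$, bound the measure of such $y$ by~\eqref{eq:diffuse}, applied to the original measure $\pi$ and the family $N_x\cap H$. This gives
\[
g(B)/2\le\pi(B)\,e^{b+\psi(zu)+d-u}.
\]
With the first part of~\eqref{eq:dense} we obtain $\beta\le2e^{8d}(1+z^2)^{2d}e^{b-u}$, which proves~\eqref{eq:tail}.

Finally, $1+u/d\le(8/\eps)e^{\eps u/(8d)}$, so
\[
\E e^{(1-\eps)Y}\le1+\int_0^\infty e^{(1-\eps)u}\,\Pr(Y\ge u)\,du\le1+C^d(8/\eps)^{4d}\,\frac2\eps\,e^b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
The lower bound is Proposition~\ref{prop:second}. For the upper bound, apply Proposition~\ref{prop:overlap} to the law of an uncovered point given $T>t$. Here $Y=tq_{xy}$, so $I((1-\eps)t)\le\eps^{-Cd}/\Pr(T>t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
We have $\Pr(T>t_*)\ge\frac12$, which gives the lower bound. By Jensen's inequality, $\capa(st_*)\le2^{-s}$ for $s\ge1$. Theorem~\ref{thm:cap} then gives $\Pr(T>\frac43st_*)\le4^{Cd}2^{-s}$, and so $\E T\le Cd\,t_*$.

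For the converse, choose uniformly among $d$ coupons with a complete Venn diagram. As the set to be covered, take one point from each region lying in exactly $\lceil d/2\rceil$ of them. More than $\lfloor d/2\rfloor$ coupons are needed, so $\E T\ge d/2$. Every probability measure $\pi$ on this set has
\[
\sum_{x,y}\pi(x)\pi(y)q_{xy}=\frac1d\sum_S\pi(S)^2\ge\frac14.
\]
Hence $I(t)\ge e^{t/4}$ and $t_*\le4\log2<3$.
\end{proof}

\subsection{Proofs: concentration in bounded dimension}

Theorem~\ref{thm:cap} says little when $\Pr(T>t)$ is close to $1$. That range needs a more careful choice of measure.

\begin{lemma}\label{lem:one}
Suppose that $d$ is fixed and that $t=t(n)$ satisfies $\Pr(T\le t)\to0$. Then $\capa((1-\eps)^2t)\to1$ for every fixed $0<\eps\le\frac14$.
\end{lemma}

\begin{proof}
Let $\Lambda=th$. The $1$-diffuse measures form a compact convex set, which is non-empty once $\Pr(T>t)\ge\frac12$. Choose $\pi$ in it to minimize $\gamma=\int a^2\,d\Lambda$, where $a(S)=\pi(S)$. By~\eqref{eq:all}, $\gamma\le22d$. We claim that $\gamma\to0$.

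Fix $M\ge1$, and add independent coupons so as to raise the intensity measure to $\Lambda'=(1+Ma)\Lambda$. The likelihood ratio of the new Poisson process to the old one has second moment $e^{M^2\gamma}$. By Cauchy--Schwarz, the new process covers $V$ with probability at most $(e^{22dM^2}\Pr(T\le t))^{1/2}=o(1)$. Let $\pi'$ be the law of a point it leaves uncovered, given that there is one, and put $a'(S)=\pi'(S)$. This point is uncovered in both processes. So for large $n$, the measure $\pi'$ is $1$-diffuse for both $\Lambda$ and $\Lambda'$. Thus~\eqref{eq:all} gives
\[
M\int a\,a'^2\,d\Lambda\le22d,\qquad\int\bigl(a^{3/2}+a'^{3/2}\bigr)\,d\Lambda\le52d.
\]
Minimality of $\pi$ along the segment towards $\pi'$ gives $\gamma\le\int aa'\,d\Lambda$. Considering whether or not $a'\ge M^{-2/3}$, we have pointwise
\[
aa'\le M^{2/3}a\,a'^2+M^{-1/3}\bigl(a^{3/2}+a'^{3/2}\bigr).
\]
Hence $\gamma\le74dM^{-1/3}$ for large $n$. Since $M$ is arbitrary, the claim follows.

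Let $x,y$ be independent samples from $\pi$, so that $\E\,tq_{xy}=\gamma$. By~\eqref{eq:split} with $Y=(1-\eps)tq_{xy}$, and Proposition~\ref{prop:overlap},
\[
I\bigl((1-\eps)^2t\bigr)\le1+e^u\gamma+e^{1-\eps u}\eps^{-Cd}.
\]
Let $n\to\infty$ and then $u\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
If the two limits hold, Theorem~\ref{thm:cap} gives $T=(1+o(1))t_*$ whp. Conversely, suppose that $T$ is sharply concentrated around $t$. For every fixed $\eps$, Proposition~\ref{prop:second} gives $\capa((1+\eps)t)\to0$, and Lemma~\ref{lem:one} gives $\capa((1-\eps)t)\to1$. Hence $t_*/t\to1$, and the two limits follow.
\end{proof}

\subsection{Proofs: transitive and balanced coupons}\label{sec:ptrans}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
In both cases $\ell\to\infty$. Let $x,y$ be independent uniform points of $V$. We first check that
\begin{equation}\label{eq:meanoverlap}
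e^{\ell/4}\,\E\,t_*q_{xy}\to0.
\end{equation}
By transitivity, a uniformly chosen uncovered point is uniform on $V$. As $\Pr(T>t_*)\ge\frac12$, the uniform measure is $1$-diffuse for $t_*h$. So~\eqref{eq:all} with $\theta=\frac12$ gives
\[
\E\,t_*q_{xy}=t_*\int(|S|/n)^2\,dh(S)\le26d\,e^{-\ell/2},
\]
which suffices in case (a). In case (b), the diagonal terms of $I(t_*)=2$ give $t_*q\le\log2n$, while $\E q_{xy}\le qk/n$. This proves~\eqref{eq:meanoverlap}.

Apply~\eqref{eq:split} with $u=\ell/4$, first to $Y=t_*q_{xy}$ and then to $Y=t_*q_{xy}/(1-\eps)$. For large $n$, uniformly in $0<\eps\le\frac14$, we get
\begin{equation}\label{eq:drop}
I\bigl((1-\eps)t_*\bigr)\le1+o(1)+2e^{-\eps\ell/4},\qquad\capa\Bigl(\frac{t_*}{1-\eps}\Bigr)\le2e^{-\eps\ell/4}.
\end{equation}
By the first inequality and Proposition~\ref{prop:second}, $T>(1-\eps)t_*$ whp whenever $\eps\ell\to\infty$.

\emph{Case (a).} Theorem~\ref{thm:cap} and~\eqref{eq:drop} give
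\[
\Pr\bigl(T>(1-\eps)^{-2}t_*\bigr)\le2\eps^{-Cd}e^{-\eps\ell/4}.
\]
For $\eps=8C\frac d\ell\log\frac\ell d$, with the same $C$, this is at most $2(d/\ell)^{Cd}=o(1)$.

\emph{Case (b).} Fix $\eps$ and a point $x$, and put $t=t_*/(1-\eps)$, so that $tq=O(\log n)$. Let $R=n^{o(1)}$ be the expected number of regions cut out by $L=\lceil\log n\rceil$ coupons through $x$. The number of regions is submultiplicative, so $j$ such coupons cut out at most $R^{1+j/L}$ regions in expectation. Averaging over a Poisson value of $j$, we find for every fixed $s$ that
\begin{equation}\label{eq:local}
R_{N_x}(st)\le R\exp\bigl(stq(R^{1/L}-1)\bigr)=n^{o(1)}.
\end{equation}
Apply~\eqref{eq:ghost} with $H=N_x$ and $r$ an arbitrarily large constant. Since a uniformly chosen uncovered point is uniform on $V$,
\[
\Pr(T>t)\cdot\frac{|\{y:tq_{xy}\ge u\}|}n\le n^{o(1)}e^{-u}
\]
uniformly for $0\le u\le tq$. Multiplying by $e^u$ and integrating gives $\Pr(T>t)\,I(t)\le n^{o(1)}$. By~\eqref{eq:drop}, $\Pr(T>t)\le n^{o(1)-\eps\eta/4}=o(1)$.
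\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
Let $t\ge t_*$ and $\lambda=tq$. By convexity, $e^{tq_{xy}}-1\le(e^\lambda-1)q_{xy}/q$, and $\sum_yq_{xy}\le kq$. So the uniform measure has energy at most $1+e^\lambda k/n$. As $I(t)\ge2$, we get $e^\lambda\ge n/k$.

Let $\pi$ attain $I(t)$. The diagonal terms give $\sum_x\pi(x)^2\le e^{-\lambda}I(t)$. By Cauchy--Schwarz,
\[
t\sum_{x,y}\pi(x)\pi(y)q_{xy}=t\int\pi(S)^2\,dh(S)\le\lambda k\sum_x\pi(x)^2\le\frac{k^2\log n}n\,I(t).
\]
For fixed $0<\eps\le\frac14$ and large $n$, inequality~\eqref{eq:split} with $u=\eta\log n$ now gives
\[
I\bigl((1-\eps)t\bigr)\le1+2n^{-\eps\eta}I(t).
\]
Taking $t=t_*$ shows that $\capa((1-\eps)t_*)\to1$. Taking $t=t_*/(1-\eps)$ shows that $\capa(t_*/(1-\eps))\le2n^{-\eps\eta}$. Since $\eps^{-Cd}=n^{o(1)}$, Theorem~\ref{thm:cap} completes the proof.
\end{proof}

\section{Fast coverage}\label{sec:fast}

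If $V$ is partitioned into clusters $B_i$, then $\Pr(T>t)\le\sum_ie^{-t\Pr(B_i\subseteq X)}$. This bound contains both mechanisms of~\cite{FLM}: the lottery is the case of a single cluster. For a converse we must let a coupon miss a small part of a cluster, as the next example shows.

\begin{example}\label{ex:near}
Let $V$ consist of the $d$-subsets of $[Q]$, and let $X=\{x:a\notin x\}$ for a uniform $a\in[Q]$. Then $V$ is covered exactly when $d+1$ distinct values of $a$ have been drawn. In particular the dimension is at most $d$. For large $Q$ this collector behaves like a lottery, although no coupon equals $V$.

As $Q\to\infty$ we have $\capa(t)\to e^{-t}$, whereas $\Pr(T>t)\ge e^{-t}(t/d)^d$. At $t=d/\eps$ the ratio $\Pr(T>t)/\capa((1-\eps)t)$ is therefore at least $(1-o(1))(e\eps)^{-d}$.
\end{example}

\subsection{Collecting a smaller set}

For a family $K\subseteq\Omega$ and a non-empty set $B\subseteq V$, define
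\[
B_\eps(K)=\{y:h(K\setminus N_y)\le\eps h(K)\},\qquad\rho_\eps(B)=\max\{h(K):B\subseteq B_\eps(K)\}.
\]
Thus $\rho_0(B)=\Pr(B\subseteq X)$, and $\rho_\eps(B)$ is the rate at which $B$ is collected when errors of probability $\eps$ are allowed at each point. The best first moment bound over clusters is
\[
\Phi_\eps(t)=\min\sum_ie^{-t\rho_\eps(B_i)},
\]
where the minimum is over partitions of $V$ into sets $B_i$.

\begin{theorem}\label{thm:cluster}
If $X$ has dimension at most $d$, then for all $t>0$ and $0<\eps\le\frac14$,
\[
\Pr(T>t)\le\eps^{-Cd}\,\Phi_\eps\bigl((1-2\eps)t\bigr)\qquad\text{and}\qquad\Phi_\eps(t)\le\eps^{-Cd}\capa\bigl((1-\eps)t\bigr).
\]
\end{theorem}

With Proposition~\ref{prop:second}, this shows that $\Pr(T>t)$, $\capa(t)$ and $\Phi_\eps(t)$ are all equivalent, up to the stated losses. For transitive collectors a single cluster suffices. Put
\[
\tau_\eps=\min\Bigl\{\frac{\log(n/|B|)}{\rho_\eps(B)}:\emptyset\ne B\subseteq V,\ \rho_\eps(B)>0\Bigr\}.
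\]
Each ratio is the first-order time needed to collect $n/|B|$ objects, each arriving at rate $\rho_\eps(B)$.

\begin{theorem}\label{thm:fast}
Under the hypotheses of Theorem~\ref{thm:trans}, for every fixed $0<\eps\le\frac14$,
\[
(1-2\eps-o(1))\,t_*\le\tau_\eps\le(1+o(1))\,t_*.
\]
Hence, under those hypotheses, the following are equivalent:
\begin{enumerate}
\item[(i)] $X$ is fast;
\item[(ii)] for some fixed $\gamma>0$ and all large $n$, we have $\sum_{x,y}n^{(1-\gamma)q_{xy}/q}\ge2n^2$;
\item[(iii)] for some fixed $\gamma>0$, every fixed $0<\eps\le\frac14$ and all large $n$, some non-empty $B\ne V$ satisfies
\[
\rho_\eps(B)\ge(1+\gamma)\,q\,\frac{\log(n/|B|)}{\log n}.
\]
\end{enumerate}
\end{theorem}

Condition (iii) is the approximate form of the sufficient condition in~\cite[Theorem 4.2(ii)]{FLM}. In this range, then, there is no other way of being fast.

\subsection{Proofs: collecting a smaller set}

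We use linear programming duality, as in Frostman's lemma, and round the fractional solution with nets, as in~\cite{BG}.

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Let $B\subseteq B_\eps(K)$ and $m=th(K)$. By~\eqref{eq:net} with $H=K$, the probability that $B$ is not covered by time $t$ is at most
\[
e^{\psi(m)-(1-\eps)m}\le e^{5d}(2/\eps)^{2d}e^{-(1-2\eps)m}.
\]
Summing over the clusters of a partition gives the first inequality.

For the second, put $\Lambda=(1-\eps/2)th$ and $\delta=\eps/3$. Let $W$ be the minimum of $\sum_K\alpha_Ke^{-\Lambda(K)}$ over weights $\alpha_K\ge0$, indexed by the families $K\subseteq\Omega$, such that
\[
\sum_{K:\,y\in B_\delta(K)}\alpha_K\ge1\qquad\text{for every }y\in V.
\]
Since $B_\delta(\emptyset)=V$, we have $0<W\le1$.

\emph{Step 1: bounding $W$.} By duality there is a probability measure $\pi$ with $\pi(B_\delta(K))\le e^{-\Lambda(K)}/W$ for all $K$. We claim that $\pi$ is $b$-diffuse with $e^b=\delta^{-d}/W$. It suffices to check~\eqref{eq:diffuse} when $d\le u\le m=\Lambda(H)$.

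Among the families $N_y\cap H$ of $\Lambda$-measure at least $u$, take a maximal collection whose pairwise symmetric differences have $\Lambda$-measure greater than $\delta d$. Every $y$ with $\Lambda(N_y\cap H)\ge u$ lies in $B_\delta(K)$ for some $K$ in this collection. By (V2), the $\pi$-measure of such $y$ is at most
\[
e(d+1)\Bigl(\frac{2em}{\delta d}\Bigr)^d\frac{e^{-u}}W\le\frac{\delta^{-d}}We^{\psi(m)-u},
\]
as claimed. Proposition~\ref{prop:overlap}, with $\eps/2$ in place of $\eps$, now gives
\[
W\le\eps^{-Cd}\capa\bigl((1-\eps)t\bigr).
\]

\emph{Step 2: rounding.} It remains to prove $\Phi_\eps(t)\le\eps^{-Cd}W$. Fix optimal weights. For $j\ge1$, let $\mathcal K_j$ consist of the families with $j-1\le\Lambda(K)<j$. Their total weight $W_j$ is at most $e^jW$. Let $V_j$ be the set of $y$ for which the families $K\in\mathcal K_j$ with $y\in B_\delta(K)$ have total weight at least $1/(2j^2)$. Since $\sum_j1/(2j^2)<1$, the sets $V_j$ cover $V$. If $V_1\ne\emptyset$, then $W\ge1/(2e)$ and the trivial partition suffices. So assume $V_1=\emptyset$, and consider $j\ge2$ with $V_j\ne\emptyset$.

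For each $K\in\mathcal K_j$, use (V3) to choose a multiset of at most $L=(Cd/\delta)^3$ coupons that approximates $h(N_y\mid K)$ within $\delta$ for all $y$. Say that $y$ \emph{accepts} $K$ if it lies in a proportion at least $1-2\delta$ of this multiset. Then
\[
y\in B_\delta(K)\ \Longrightarrow\ y\text{ accepts }K\ \Longrightarrow\ y\in B_\eps(K).
\]
By (V1), any $p$ families give rise to at most $(pL+1)^d$ patterns of acceptance. So the sets $\{K\in\mathcal K_j:y\text{ accepts }K\}$ form a system of VC dimension at most $d'=(Cd/\delta)^2$. For $y\in V_j$, this set has measure at least $1/(2j^2W_j)$ under the normalized weights. By (V4), we can choose at most $Cd'j^3e^jW$ families in $\mathcal K_j$ so that every $y\in V_j$ accepts one of them.

The sets $B_\eps(K)$, over all chosen $K$ and all $j$, cover $V$. A family chosen at level $j$ has $th(K)\ge(j-1)(1+\eps/2)$. Shrinking the sets to obtain a partition can only increase their rates, so
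\[
\Phi_\eps(t)\le Cd'W\sum_{j\ge2}j^3e^{j-(j-1)(1+\eps/2)}\le Cd'\eps^{-4}W\le\eps^{-Cd}W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Suppose $\rho_\eps(B)>0$. Double counting gives $(1-\eps)|B|\le k$, so $\log(n/|B|)\to\infty$ uniformly in $B$. Any $x,y\in B$ satisfy $q_{xy}\ge(1-2\eps)\rho_\eps(B)$. By transitivity, for $x\in B$,
\[
2=\frac1n\sum_ye^{t_*q_{xy}}\ge\frac{|B|}ne^{(1-2\eps)t_*\rho_\eps(B)}.
\]
This proves the lower bound on $\tau_\eps$. As $\tau_\eps$ is non-increasing in $\eps$, for the upper bound it suffices to show that $\tau_\eps\le(1-\eps)^{-2}t_*$ for every fixed $\eps$ and large $n$.

In case (a), put $t=(1-\eps)^{-2}t_*$. Theorem~\ref{thm:cluster} and~\eqref{eq:drop} give $\Phi_\eps(t)<1$ for large $n$. So some cluster $B$ of an optimal partition has $e^{-t\rho_\eps(B)}<|B|/n$, and $\tau_\eps\le t$.

In case (b), put $t=t_*/(1-\eps)$ and $\Lambda=th$, and fix a point $x$. By~\eqref{eq:drop}, $I(t)\ge\frac12n^{\eps\eta/4}$. As $tq=O(\log n)$, there is an integer $u$ for which the set $A=\{y:tq_{xy}\ge u\}$ satisfies
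\[
|A|/n\ge n^{\eps\eta/5}e^{-u}.
\]
In particular $u\ge\frac15\eps\eta\log n$. Choose a maximal set $A'\subseteq A$ such that the families $N_x\cap N_y$, $y\in A'$, have pairwise symmetric differences of $\Lambda$-measure greater than $\eps u$. Let $s=10/(\eps^2\eta)$. Two given points of $A'$ are separated by a coupon from $N_x$ by time $st$, except with probability at most $n^{-2}$. Hence $|A'|\le2R_{N_x}(st)=n^{o(1)}$ by~\eqref{eq:local}. By maximality, the sets $B_\eps(N_x\cap N_y)$, $y\in A'$, cover $A$. One of them, $B$, therefore has $|B|/n\ge e^{-u}$ and $t\rho_\eps(B)\ge u$. Again $\tau_\eps\le t$.

Finally, (ii) says that $t_*\le(1-\gamma)q^{-1}\log n$, and (iii) says that $\tau_\eps\le(1+\gamma)^{-1}q^{-1}\log n$. The equivalences follow from the bounds just proved and Theorem~\ref{thm:trans}.
\end{proof}

\subsection{Collectors of logarithmic dimension}

When the dimension has order $\log n$, another way of being fast does appear.

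\begin{example}\label{ex:hyper}
Let $V$ consist of $m=\lceil2^{\gamma D}\rceil$ blocks, each a copy of $\mathbb F_2^D$, where $\gamma>0$ is a small constant. Let $X$ be a random affine hyperplane in a random block, so $q=1/(2m)$. By time $1.2Dm$, a given block has received at least $1.1D$ coupons except with probability $e^{-\Omega(D)}$. It is then covered except with probability $2^{-0.1D}$. So for small $\gamma$ we have $T\le1.2Dm$ whp, while $q^{-1}\log n>1.38Dm$. Thus $X$ is fast.

No cluster accounts for this. Let $\eps\le\frac18$ and $B\subseteq B_\eps(K)$ with $h(K)>0$. Then $B$ lies in one block and $h(K)\le q/(1-\eps)$. At least half of $K$, by measure, consists of coupons containing three quarters of $B$. The proportion of $B$ in a random hyperplane of its block has mean $\frac12$ and variance at most $1/(4|B|)$, so Chebyshev's inequality gives $h(K)\le16q/|B|$. Using the first bound for $|B|\le D^2$ and the second otherwise, we get $\tau_\eps\ge(1-\eps-o(1))q^{-1}\log n$.
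\end{example}

In this range the pairwise intensities also stop determining the covering time.

\begin{theorem}\label{thm:sharp}
For every $\delta>0$ there is $\gamma>0$ with the following property. For infinitely many $n$ there are two transitive $k$-uniform collectors $X$ and $X'$ on the same $n$-set, with $k\le n^\delta$ and dimension at most $\delta\log(n/k)$, such that $q_{xy}=q'_{xy}$ for all $x,y$, and yet $T'\ge(1+\gamma)T$ whp.
\end{theorem}

Since $\lceil\log n\rceil$ of these coupons cut out at most $n^{\delta+o(1)}$ regions, the $o(\cdot)$ cannot be replaced by a small constant in either hypothesis of Theorem~\ref{thm:trans}.

\begin{proof}
Fix a large integer $\kappa$, let $D\to\infty$, and put
\[
Q=\kappa^4,\qquad N=Q^D,\qquad m=\bigl\lceil e^{(\kappa-\log\kappa-0.94)D}\bigr\rceil.
\]
Let $V$ consist of $m$ blocks of size $N$. To form a coupon, choose an ordered triple of distinct blocks uniformly, and delete independent uniformly random subsets from them. The deleted sets have sizes $(0,3,3)N/Q$ for $X$ and $(1,1,4)N/Q$ for $X'$. The coupon is what remains of the three blocks.

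Both collectors are transitive and $k$-uniform with $k=3N-6N/Q$. By symmetry, their pairwise intensities are determined by the sum and the sum of squares of the three part sizes. These agree, because $0+3+3=1+1+4$ and $0+9+9=1+1+16$. We have $\log k=O(D\log\kappa)$ and $\log(n/k)\ge\kappa D/2$. With Example~\ref{ex:small}, this gives the bounds on $k$ and the dimension when $\kappa$ is large.

By time $\lambda m/3$ each block has been hit a Poisson number of times with mean $\lambda$. For $X$, take $\lambda=(\kappa-0.02)D$, and let $J$ be Poisson with mean $2\lambda/3$. A given block is not covered with probability at most
\[
e^{-\lambda/3}\,\E\min\{1,N(3/Q)^J\}\le e^{-\lambda/3}\,\E\bigl(N(3/Q)^J\bigr)^{1/4}=\kappa^D\exp\Bigl(-\lambda+\frac{2\cdot3^{1/4}}{3\kappa}\lambda\Bigr).
\]
As $\frac23\cdot3^{1/4}<0.88$, this is $o(1/m)$. So $T\le(\kappa-0.02)Dm/3$ whp.

For $X'$, take $\lambda=(\kappa+0.02)D$. Condition on a block being hit exactly $D$ times, and on the sizes deleted. Its number of uncovered points then has mean at least $NQ^{-D}=1$. By negative correlation the variance is at most the mean, so this number is positive with probability at least $\frac12$. The probability $p$ that a given block is not covered therefore satisfies
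\[
mp\ge\frac m2\,e^{-\lambda}\frac{\lambda^D}{D!}\ge e^{(0.04-o(1))D}.
\]
The number of coupons meeting two given blocks is Poisson with mean $s=2\lambda/(m-1)=o(1)$. Discarding these coupons makes the two blocks independent, and raises the probability that either one is not covered to at most $e^sp$. So both fail to be covered with probability at most $e^{2s}p^2$. By Chebyshev's inequality, whp some block is not covered, and $T'>(\kappa+0.02)Dm/3$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Random translates}

Let $A$ be a non-empty subset of an abelian group $G$ of order $n$, and let $X$ be a uniformly random translate of $A$. The dimension of $X$ is the VC dimension of the family of translates of $A$. If it is $o(\log(n/|A|))$, with $n/|A|\to\infty$, then by Theorem~\ref{thm:trans} the number of translates needed to cover $G$ is whp asymptotic to the root of
\[
\sum_{z\in G}\exp\Bigl(\frac{t\,|A\cap(A+z)|}n\Bigr)=2n.
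\]

\subsection{Random affine subspaces}

Fix $D$, let $p\to\infty$, and let $V=\mathbb F_p^D$. Choose a proper linear subspace from an arbitrary distribution, which may depend on $p$, and let $X$ be a uniformly random translate of it. Then whp
\[
T=(1+o(1))\min_U\frac{\operatorname{codim}(U)\log p}{\Pr(U\subseteq X)},
\]
where $U$ ranges over the linear subspaces with $\Pr(U\subseteq X)>0$.

Indeed, $j$ coupons with a complete Venn diagram give a strictly decreasing chain of $j$ proper affine subspaces, so the dimension is at most $D$. The affine span of a set $B$ is generated by at most $D+1$ of its points, so it lies in $X$ with probability at least $(1-(D+1)\eps)\rho_\eps(B)$. Thus $\tau_\eps$ is within a factor $1-(D+1)\eps$ of the displayed minimum, and Theorems~\ref{thm:trans} and~\ref{thm:fast} apply.

\subsection{Random dominating sets and random nets}

Let $X$ be the closed neighbourhood of a vertex drawn from any distribution on a graph, generalizing an example of~\cite{FLM}. The dimension is at most the VC dimension of the graph. This is bounded for planar graphs, for unit disc graphs, and for $K_{s,s}$-free graphs with $s$ fixed. For such graphs, Corollary~\ref{cor:mean} gives the expected time to obtain a dominating set up to a constant factor, and Theorem~\ref{thm:conc} decides whether that time is concentrated.

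More generally, take a finite range space of VC dimension at most $d$ with a probability measure. Let $V$ be the set of ranges of measure at least $\eps$, and regard a random point as the coupon of ranges containing it. Then $T$ is the time at which the sample becomes an $\eps$-net. Corollary~\ref{cor:mean} determines $\E T$ within a factor $O(d)$, for each range space and each measure, from the measures of pairwise intersections of ranges.

\section{Concluding remarks}

For transitive collectors, the pairwise intensities determine the covering time to first order when $d=o(\log(n/k))$, and they need not do so at any positive multiple of $\log(n/k)$. Random SAT with fixed clause length and random colouring with a fixed number of colours have dimension of order $\log n$ and coupons of linear size. Our results do not locate their thresholds, and they do not address the concentration question of~\cite{FLM} for such coupons.

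Example~\ref{ex:hyper} shows that a structure theorem in logarithmic dimension would have to allow clusters that are used up gradually, by many coupons.

\begin{problem}
For transitive collectors with coupons of size at most $n^{1-\eta}$ and arbitrary dimension, is there a notion of cluster, defined directly from the law of $X$, whose first moment bound always gives $T$ to first order?
\end{problem}

\end{document}
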